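# The Smallest Crosstalk That Can Crash Hebbian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Oja model with synaptic crosstalk, some input distributions are learned exactly up to a critical error, past which the neuron learns an orthogonal direction. We ask how small this critical error can be. For $n$ inputs with common variance $v$ and cross-covariances $\pm c$, we prove that its minimum over all sign patterns is $(c/v)\,n^{-(1/8+o(1))n^2}$, while its maximum is $c/(v+c)$. For integer covariance matrices with entries at most $h$, the minimum decays like $h^{-n^2/4+O(n)}$ as $h\to\infty$. The lower bounds are arithmetic. The matching inputs come from a determinant identity, together with a way of writing banded integer matrices as sign matrices with asymptotically no loss of dimension.

## 1 Introduction

Hebbian updates are not perfectly specific to the synapse that triggers them. Rădulescu [9] studied how the effect of this crosstalk depends on the signs of the input correlations. For some patterns learning *crashes*: at a critical error, the attractors jump to an orthogonal direction. She suggested that the cortex may need proofreading machinery to keep the error low.

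This raises a question that does not seem to have been asked. How good must the proofreading be if no pattern of correlations is to crash? Here we answer it, with the sharp constant in the exponent.

Section 1.1 recalls the model and earlier work. Section 2 identifies the inputs that crash, states the two theorems and proves their lower bounds. Section 3 constructs the most fragile inputs, and Section 4 interprets the results. The longer proofs are in two appendices.

### 1.1 The Oja model with crosstalk

Let $C$ be the positive definite covariance matrix of $n\ge2$ inputs. Write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^T$. With crosstalk, Oja's rule [5] becomes

$$\frac{dw}{dt}=\gamma\,[ECw-(w^TCw)w],\qquad E=(1-n\epsilon)I+\epsilon J,\qquad 0\le\epsilon<\frac1n .$$

Its attractors are the normalized leading eigenvectors of $EC$ [8, 9]. Our main objects are the unbiased inputs of [9],

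$$C=vI+cS,\qquad v>(n-1)c>0,\tag{1}$$

where the *sign pattern* $S$ is symmetric, with zero diagonal and off-diagonal entries $\pm1$.

Positively correlated inputs degrade smoothly with the error [8]. Two negatively correlated inputs crash at $\epsilon=c/(v+c)$ [7]. The paper [9] classifies the patterns for $n=3$ and treats the all-negative pattern for every $n$. It anticipates that other patterns interpolate between the all-positive and all-negative cases.

An early crash needs two close eigenvalues, so the nearest mathematical work concerns eigenvalue gaps. Abrams, Landau, Pommersheim and Srivastava [1] constructed integer matrices of height $h$ with a gap of $h^{-n^2/16+o(n^2)}$, and $0/1$ matrices with a gap of $2^{-n^2/64+o(n^2)}$. These matrices are not symmetric. The symmetric examples they quote [6] have gaps $h^{-O(n)}$. Our question requires symmetric matrices with entries $\pm1$, closeness of the two *largest* eigenvalues, and an exponent that meets the lower bound.

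## 2 Classes of inputs and their critical errors

Let $\sigma$ be the largest eigenvalue of $C$ and $U$ its eigenspace. Let $y_j$ be an orthonormal eigenbasis of $U^\perp$, with eigenvalues $\sigma_j<\sigma$. The following is a standard rank-one computation (compare [2]).

**Proposition 2.1.** *If $U\not\perp\mathbf 1$, the leading eigenvalue of $EC$ is simple for all $\epsilon>0$. If $U\perp\mathbf 1$, define $\epsilon^*\in(0,1/n)$ by*

$$\frac1{\epsilon^*}=\sigma\sum_j\frac{(\mathbf 1^Ty_j)^2}{\sigma-\sigma_j}.\tag{2}$$

*Then the leading eigenspace of $EC$ is $U$ for $\epsilon<\epsilon^*$, and is a line orthogonal to $U$ for $\epsilon>\epsilon^*$.*

**Proof.** We have $E^{-1}=(I-\epsilon J)/(1-n\epsilon)$. So the leading eigenspace is the kernel of $\mu(I-\epsilon J)-C$, where

$$\mu=\max_{w\neq0}\frac{w^TCw}{\|w\|^2-\epsilon(\mathbf 1^Tw)^2}\ \ge\ \sigma .$$

If $\mu>\sigma$, this kernel is spanned by $(\mu I-C)^{-1}\mathbf 1$. That is the case for all $\epsilon>0$ when $U\not\perp \mathbf 1$.

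Now let $U\perp\mathbf 1$. The matrix $\sigma I-C-\sigma\epsilon J$ vanishes on $U$. By Cauchy–Schwarz, its restriction to $U^\perp$ is positive definite for $\epsilon<\epsilon^*$ and has a negative eigenvalue for $\epsilon>\epsilon^*$. In the first case $\mu=\sigma$ and the kernel is $U$. In the second, $\mu>\sigma$ and $(\mu I-C)^{-1}\mathbf 1\perp U$. Finally, $\epsilon^*<1/n$ because all $\sigma_j$ are positive. $\Box$

We say that $C$ *crashes* if $U\perp\mathbf 1$, and we call $\epsilon^*$ its *critical error*.

**The most tolerant crashing inputs.** In the family (1) we have $v+c\le\sigma<2v$. For a crashing input, the matrix $C+\sigma\epsilon^*J$ has a leading eigenvector orthogonal to $\mathbf 1$. By Perron's theorem its entries cannot all be positive, so

$$\epsilon^*\le c/\sigma\le c/(v+c).$$

By (2), the all-negative pattern attains this bound.

**The most fragile inputs.** Our main result describes the other end of the range.

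**Theorem 2.2.** *The smallest critical error among the crashing inputs (1) is*

$$\frac cv\;n^{-(1/8+o(1))\,n^2}\qquad(n\to\infty),$$

*uniformly in $c$ and $v$. The same holds if $C$ is required to have a unique principal direction.*

There is a companion result for general covariances given to finite precision.

**Theorem 2.3.** *Fix $n\ge8$ and put $N=\lfloor n/2\rfloor$. Let $\epsilon(n,h)$ be the smallest critical error among crashing positive definite integer matrices with entries in $[-h,h]$. For all large $h$,*

$$\frac1n\,(nh)^{-n^2/4}\ \le\ \epsilon(n,h)\ \le\ O_n\!\left(h^{-N(N-1)}\right).$$

**Proof of the lower bounds.** We use the classical resultant argument for separating algebraic numbers (compare [3]). Let $Z=S$ in Theorem 2.2 and $Z=C$ in Theorem 2.3. Let $\theta$ be the largest eigenvalue of $Z$, and let $f$ be its minimal polynomial over $\mathbb Q$.

Let $p$ be the monic polynomial of least degree with $p(Z)\mathbf 1=0$. It is rational and divides the characteristic polynomial, so its coefficients are integers. Its roots are the eigenvalues whose eigenspaces are not orthogonal to $\mathbf 1$. Call the largest one $\theta'$.

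For a crashing input $p(\theta)\ne0$, so $f$ and $p$ are coprime. Their roots are distinct eigenvalues of $Z$, whence $\deg f+\deg p\le n$. Their resultant is therefore a nonzero integer which, up to sign, is the product of $\theta-\theta'$ and $j\le n^2/4-1$ other eigenvalue differences.

For $Z=S$, the squared differences of all pairs of eigenvalues sum to $n\operatorname{tr}S^2\le n^3$. By the inequality of arithmetic and geometric means, the squares of the $j$ other factors have product at most $(n^3/j)^j\le(4n)^{n^2/4}$. Hence $\theta-\theta'\ge(4n)^{-n^2/8}$, and (2) gives

$$\epsilon^*\ge\frac{c(\theta-\theta')}{n\sigma}\ge\frac{c}{2nv}\,(4n)^{-n^2/8}.$$

For $Z=C$, all eigenvalues lie in $(0,nh]$. So $\theta-\theta'\ge(nh)^{1-n^2/4}$, and $\epsilon^*\ge(\theta-\theta')/(n\sigma)$ gives the claim. $\Box$

## 3 An extremal construction in high dimensions

To meet the lower bound, we need two polynomials of degree about $n/2$ with a very small resultant. We will arrange that both have a root extremely close to an integer $\Lambda$, and that their difference is divisible by a high power of $\lambda-\Lambda$. Raising a small linear factor to a high power is the idea behind Mignotte's polynomials [4], also used in [1]. The difficulty is to do this with symmetric matrices, and then with signs, without wasting dimensions.

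**A determinant identity.** For $N\ge3$, let $P_N$ be the adjacency matrix of the path on $1,\dots,N$, and put

$$X=P_N+e_2e_1^T-e_1e_2^T .$$

Thus $X+X^T=2P_N$ and $\|X\|\le3$.

**Lemma 3.1.** *For scalars $f_0,f_1,f_2,x$, let*

$$\Delta(Y)=\det\left(f_0I+f_1P_N+f_2YY^T-xe_Ne_N^T\right).$$

*Then $\Delta(X)-\Delta(X^T)=4xf_2^{\,N-1}$.*

Appendix 1 proves the lemma and deduces the upper bound in Theorem 2.3.

**Two nearly tied matrices.** Let $R\ge34$ and $\beta>0$ be integers with

$$\beta^2=2R^2-8 .$$

Pell's equation supplies the values $R=34,198,1154,\dots$, with successive ratios below $6$. Put $\Lambda=R^2$, and let $0<\kappa\le\Lambda$ and $\rho=\sqrt{\kappa(\Lambda-4)}$. Define the symmetric matrix of order $2N+1$

$$T(Y)=\begin{bmatrix}2I-YY^T& RY+\beta I&\rho e_N\\ RY^T+\beta I&0&0\\ \rho e_N^T&0&\Lambda-\kappa\end{bmatrix},$$

and set $T^+=T(X)$ and $T^-=T(X^T)$. We call the last coordinate the *hub*, and the remaining submatrix the *chain*.

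**Proposition 3.2.** *The largest eigenvalues $\theta^\pm$ of $T^\pm$ lie in $[\Lambda-1,\Lambda)$, all other eigenvalues are at most $\Lambda/2$, and*

$$0<|\theta^+-\theta^-|\le\left(32^N\Lambda^{1-2N}\right)^{N-1}.$$

**Proof.** The chain has norm at most $7+3R+\beta\le\Lambda/2$. The hub row and column add a matrix with only one positive eigenvalue. By Weyl's inequality, all eigenvalues but the largest are at most $\Lambda/2$.

Let $p^\pm(\lambda)=\det(\lambda I-T^\pm)$. Eliminating the second and third blocks gives

$$p^+=(\lambda-\Lambda+\kappa)\,\Delta(X),\qquad p^-=(\lambda-\Lambda+\kappa)\,\Delta(X^T),$$

where

$$f_0=\lambda^2-2\lambda-\beta^2,\qquad f_1=-2R\beta,\qquad f_2=\lambda-\Lambda,\qquad x=\frac{\lambda\rho^2}{\lambda-\Lambda+\kappa}.$$

By Lemma 3.1,

$$p^+(\lambda)-p^-(\lambda)=4\rho^2\lambda(\lambda-\Lambda)^{N-1}.\tag{3}$$

At $\lambda=\Lambda$ the matrix defining $\Delta$ is tridiagonal, with

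$$x=\Lambda(\Lambda-4),\qquad f_0=x+8,\qquad f_1^2=8x .$$

Eliminate from the last row upward. The first pivot is $f_0-x=8$, and each later pivot is $f_0-f_1^2/8=8$. Thus $p^\pm(\Lambda)=\kappa8^N$. Dividing by the $2N$ factors belonging to the other eigenvalues, we obtain

$$0<\Lambda-\theta^\pm\le\kappa8^N(2/\Lambda)^{2N}\le\delta:=32^N\Lambda^{1-2N}\le1 .$$

Now (3) shows that $0<|p^+(\theta^-)|\le4\Lambda^3\delta^{N-1}$. On the other hand, $|p^+(\theta^-)|$ is $|\theta^+-\theta^-|$ times $2N$ factors, each at least $\Lambda/4$. Since $(\Lambda/4)^{2N}\ge4\Lambda^3$, the result follows. $\Box$

**Passing to signs.** The matrices $T^\pm$ have large entries. Even so, both fit into a sign pattern whose order is asymptotically just the sum of theirs.

**Proposition 3.3.** *For every large $n$ there are parameters as above, with $N=(1/4-o(1))n$ and $R=n^{1/2-o(1)}$, a number $1\le\omega\le n$, and a sign pattern $S$ of order $n$, such that:*

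1. *$S+I$ has two invariant subspaces on which it is orthogonally equivalent to $\omega T^+$ and $\omega T^-$. They are orthogonal to $\mathbf 1$ and supported on disjoint sets of inputs.*
2. *The remaining eigenvalues of $S+I$ have absolute value at most $n^{3/4+o(1)}$.*

The proof is in Appendix 2.

**Proof of the upper bound in Theorem 2.2.** Take $S$ from Proposition 3.3. Since $\Lambda=n^{1-o(1)}$, its two largest eigenvalues are $\omega\theta^\pm-1$, and both are simple. Their unit eigenvectors have disjoint supports and are orthogonal to $\mathbf 1$.

Reverse the sign of each input at which the second eigenvector is negative. This gives another sign pattern with the same spectrum. The leading eigenvector is unchanged, so the new input crashes. The second eigenvector $y$ is now nonnegative, so $\mathbf 1^Ty\ge1$. Keeping only its term in (2), we find

$$\epsilon^*\le\frac cv\,\omega\,|\theta^+-\theta^-|\le\frac cv\,\Lambda^{-(2-o(1))N^2}=\frac cv\,n^{-(1/8-o(1))n^2}.\qquad\Box$$

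## 4 Discussion

Among the sign patterns that crash, none tolerates more error than the all-negative one. The most fragile patterns have mixed signs. To prevent every crash in the family (1), the relative error $\epsilon v/c$ must be controlled to $(1/8+o(1))n^2\log_2n$ binary places, and this precision also suffices. It exceeds, by an unbounded factor, the $\binom n2$ bits that specify the pattern. For covariances given to $B$ bits, with $B$ large, the corresponding figure is $(n^2/4+O(n))B$.

So a mechanism that divides the error by a fixed factor at each stage needs order $n^2\log n$ stages to protect all sign patterns. A shorter proofreading cascade can only be guaranteed to work on a restricted class of inputs.

These are worst-case statements about the limiting *direction* of the weights, the measure of accuracy used in [9]. In our examples the two leading variances are almost equal, so convergence near the threshold is extremely slow. Little variance is lost in the crash: the proof of Proposition 2.1 gives $w^TCw\ge(1-n\epsilon)\sigma$ for the learned unit vector. Also, our lower bounds concern true crossings. We have not determined how early a steep avoided crossing can occur.

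## References

[1] A. Abrams, Z. Landau, J. Pommersheim, N. Srivastava. On eigenvalue gaps of integer matrices. arXiv:2212.07032.

[2] G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review* 15 (1973), 318–334.

[3] K. Mahler. An inequality for the discriminant of a polynomial. *Michigan Math. J.* 11 (1964), 257–262.

[4] M. Mignotte. Some useful bounds. In *Computer Algebra*, Springer, 1982, 259–263.

[5] E. Oja. A simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15 (1982), 267–273.

[6] B. Parlett, T.-T. Lu. Minimum eigenvalue separation. Technical report, UC Berkeley, 1992.

[7] A. Rădulescu, P. Adams. Hebbian crosstalk and input segregation. arXiv:1207.7257.

[8] A. Rădulescu, K. Cox, P. Adams. Hebbian errors in learning: an analysis using the Oja model. *J. Theor. Biol.* 258 (2009), 489–501.

[9] A. Rădulescu. Input statistics and Hebbian crosstalk effects. arXiv:1208.2100.

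[10] P. Wocjan, T. Beth. New construction of mutually unbiased bases in square dimensions. *Quantum Inf. Comput.* 5 (2005), 93–101.

## Appendix 1

**Proof of Lemma 3.1.** The identity is polynomial, so we may assume the scalars are generic. Let $P=P_{N-1}$, and let $e,e'$ be the first and last basis vectors of $\mathbb R^{N-1}$. Put

$$F(t)=f_0+f_1t+f_2t^2=f_2(t-t_1)(t-t_2),\qquad H=F(P)-xe'e'^T,\qquad G=H^{-1}.$$

Since $X=\begin{bmatrix}0&0\\2e&P\end{bmatrix}$, we have

$$\Delta(X)=\det\begin{bmatrix}f_0&f_1e^T\\f_1e&H+4f_2ee^T\end{bmatrix},\qquad
\Delta(X^T)=\det\begin{bmatrix}f_0+4f_2&(f_1e+2f_2Pe)^T\\f_1e+2f_2Pe&H\end{bmatrix}.$$

Taking Schur complements gives

$$\begin{aligned}\Delta(X)&=\det H\,\big[f_0+(4f_0f_2-f_1^2)G_{11}\big],\\
\Delta(X^T)&=\det H\,\big[f_0+4f_2-f_1^2G_{11}-4f_1f_2G_{12}-4f_2^2G_{22}\big].\end{aligned}$$

Therefore

$$\Delta(X)-\Delta(X^T)=4f_2\det H\,\big[f_2\,e^T(P-t_1I)\,G\,(P-t_2I)e-1\big].$$

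By the Sherman–Morrison formula,

$$G=F(P)^{-1}+x\,\frac{\det F(P)}{\det H}\,F(P)^{-1}e'e'^TF(P)^{-1}.$$

The first summand cancels the $-1$ in the bracket. For the second, let $\chi(t)=\det(tI-P)$. Cramer's rule gives $e^T(tI-P)^{-1}e'=1/\chi(t)$, and $\det F(P)=f_2^{N-1}\chi(t_1)\chi(t_2)$. Hence

$$\Delta(X)-\Delta(X^T)=\frac{4x\det F(P)}{\chi(t_1)\chi(t_2)}=4xf_2^{N-1}.\qquad\Box$$

**Proof of the upper bound in Theorem 2.3.** Implied constants depend only on $n$. For a large integer $\alpha$, put

$$A=(\alpha^2+1)I-\alpha P_N-\alpha^2e_Ne_N^T .$$

Eliminating from the last row gives pivots all equal to $1$, so $A$ is positive definite and $\det A=1$.

The matrix $Y=2I+X$ is invertible, because the eigenvalues of $X$ are $0$ and those of $P_{N-1}$. Define

$$A^+=Y^{-1}AY^{-T},\qquad A^-=Y^{-T}AY^{-1}.$$

Apply Lemma 3.1 with $f_0=\alpha^2+1-4\lambda$, $f_1=-\alpha-4\lambda$, $f_2=-\lambda$ and $x=\alpha^2$. It gives

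$$\det(A^+-\lambda I)-\det(A^--\lambda I)=\frac{4\alpha^2(-\lambda)^{N-1}}{(\det Y)^2}.\tag{4}$$

As $\alpha\to\infty$, each $A^\pm/\alpha^2$ tends to a positive semidefinite matrix with kernel spanned by $e_{N-1}+2e_N$. So $N-1$ eigenvalues have order $\alpha^2$. Since $\det A^\pm$ is constant, the smallest eigenvalue satisfies $\delta^\pm\asymp\alpha^{-2(N-1)}$. Evaluating (4) at $\delta^-$ yields

$$|\delta^+-\delta^-|\asymp\alpha^{2-2N(N-1)}.$$

Let $D=A^+\oplus A^-$, with one more diagonal entry $\alpha^2$ if $n$ is odd. Write $n$ as a sum of four squares of nonnegative integers. Let $z\in\mathbb Z^n$ carry these integers, in increasing order, in the last four coordinates of the block with the larger $\delta^\pm$, and vanish elsewhere. Let $O$ be the rational reflection exchanging $z$ and $\mathbf 1$.

For a sufficiently large and divisible integer $K=K(n)$, the matrix

$$C=K\,O\,(K\alpha^2I-D)\,O^T$$

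is integral and positive definite, with entries $O(\alpha^2)$ and $\sigma\asymp\alpha^2$. Its leading eigenvector is orthogonal to $\mathbf 1$. The overlap of its second unit eigenvector with $\mathbf 1$ is bounded away from zero. By (2), $\epsilon^*=O(\alpha^{-2N(N-1)})$. Choosing $\alpha$ to be the integer part of a small multiple of $\sqrt h$ finishes the proof. $\Box$

## Appendix 2

We prove Proposition 3.3. Call a matrix *ternary* if its entries lie in $\{0,\pm1\}$. We first represent $T^\pm$ by ternary matrices, and then remove the zeros.

Put $b=\lceil(\log_2n)^{1/3}\rceil$ and $a=2^b$. Let $r$ be a power of two in $[\log_2n,\,2\log_2n)$, and set

$$g=ra^2+2ra,\qquad m=(r-1)a^2+2 .$$

Let $k$ be the largest integer with $g^k\le n/a$, and set

$$M=m^k,\qquad s=ra^{b+1},\qquad W=a^{k-2b-2}.$$

Then $k\sim b^2/2$, $k=o(r)$ and $r^3=o(a)$. It follows that

$$M=(1-o(1))g^k,\qquad s=n^{o(1)},\qquad W=n^{1/2-o(1)},\qquad (ra)^k=n^{1/2+o(1)}.$$

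Choose a Pell value $R\in[W/12,W/2)$, so that all chain entries have absolute value below $W$. Choose $\kappa=(ra)^k/s$. For large $n$ we have $5\le\kappa\le\Lambda$.

### A ternary matrix with a large eigenspace

We use the unbiased bases of [10]. Choose $r$ parallel classes of lines in the affine plane $\mathbb F_a^2$. For class $i$, form a square matrix $B_i$ with columns indexed by points. Its rows are obtained by writing each row of a Hadamard matrix of order $a$ along each line of the class, with zeros elsewhere.

Then $B_i^TB_i=aI$. For $i\ne j$, the matrix $B_iB_j^T$ has entries $\pm1$, since nonparallel lines meet once. Let $Q_1$ be the block matrix with zero diagonal blocks and off-diagonal blocks $-B_iB_j^T$.

Fix a Hadamard matrix of order $r$ with an all-ones row. Its other $r-1$ rows have sum zero, and we call them *balanced*. For a balanced row $\eta$ and a point $p$, the vector

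$$(ra)^{-1/2}\,(\eta_1B_1e_p,\dots,\eta_rB_re_p)$$

is an eigenvector of $Q_1$ with eigenvalue $a$. These $m-2$ vectors are orthonormal. Call them $u_1,\dots,u_{m-2}$.

Let $Q_0$ be the adjacency matrix of an $a$-regular graph on $ra$ vertices, and put $Q=Q_0\oplus Q_1\oplus Q_0$. Let $u_0$ and $u_{m-1}$ be the positive constant unit vectors on the first and last summands.

The matrix $Q$ is symmetric and ternary of order $g$, with zero diagonal and $\|Q\|\le ra$. For all $0\le j<m$ we have $Qu_j=au_j$, and $\sqrt{ra}\,u_j$ is ternary.

### Integer weights

For $A\subseteq\{1,\dots,k-1\}$, let $Q_A$ be the $(k-1)$-fold tensor product with $Q$ in the places of $A$ and $I$ elsewhere. Different sets $A$ give disjoint supports, because $Q$ has zero diagonal.

Given an integer $|z|<a^{k-2b}$, write

$$z=\pm\sum_{i=0}^{k-2b-1}z_ia^i,\qquad 0\le z_i<a .$$

For each $i$ choose $z_i$ distinct sets of size $i+b$. This is possible since $\binom{k-1}{i+b}\ge\binom{2b}{b}\ge a$. Let $Q[z]$ be the sum of the chosen $Q_A$, taken with the sign of $z$.

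The matrix $Q[z]$ is symmetric and ternary, with zero diagonal and norm at most $ka(ra)^k$. It multiplies every tensor product of the $u_j$ by $a^bz$. In each factor it preserves the three summands of $\mathbb R^g$.

### Diagonal matrices and shifts

Let $V$ be the $g^k\times M$ matrix whose column number $j_1+j_2m+\dots+j_km^{k-1}$ is $u_{j_1}\otimes\dots\otimes u_{j_k}$. Its columns are orthonormal. Say that a ternary matrix $\widehat Z$ *represents* an $M\times M$ matrix $Z$ if

$$\widehat ZV=sVZ\qquad\text{and}\qquad\widehat Z^TV=sVZ^T .$$

Below, $z,z',z''$ are integers of absolute value less than $W$.

**Diagonal matrices.** The matrix $I\otimes Q[raz]$ represents $zI$. It preserves the coordinate block in which all $k$ factors lie in the first summand, and only the first column of $V$ meets that block. The same holds for the last summand and the last column. Using $z'$ and $z''$ on these two blocks, we represent $\operatorname{diag}(z',z,\dots,z,z'')$ by a symmetric matrix with zero diagonal.

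**Shifts.** Let $L$ be the shift of $\mathbb R^M$, sending each basis vector to the next and the last one to zero. We represent $zL$ by carrying out the addition of $1$ in base $m$. The matrix

$$Z=raz\sum_{j=0}^{m-2}u_{j+1}u_j^T$$

has integer entries of absolute value at most $ra|z|<a^{k-2b}$. For $1\le i\le k$, put

$$Z_i=\sum_{p,q}e_pe_q^T\otimes Q[Z_{pq}],$$

where $e_pe_q^T$ acts on factor $i$ and $Q[Z_{pq}]$ acts on the other factors. This matrix is ternary. On the columns of $V$, the matrices $Z_i$ and $Z_i^T$ act as $a^bZ$ and $a^bZ^T$ in factor $i$.

Let $\Pi$ copy the last summand of $\mathbb R^g$ onto the first and annihilate the others. Define

$$\widehat{zL}=\sum_{i=1}^k\big(\Pi^{\otimes(i-1)}\otimes I\big)Z_i .$$

Term $i$ resets the first $i-1$ digits from $m-1$ to $0$ and increases digit $i$. Its transpose undoes this. In each of its nonzero columns, $i$ is the first factor whose coordinate lies outside the last summand. So the terms have disjoint supports, and their sum is ternary and represents $zL$.

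All these representing matrices have norm at most $k^2ga(ra)^k=n^{1/2+o(1)}$.

### The chain and the hub

Let $\ell\ge12$ be an even integer, to be fixed below, and put $2N=\ell M$. Consider either of $T^\pm$. Number the chain coordinates so that coordinate $j$ of the first block is $2j$ and coordinate $j$ of the second is $2j-1$. The chain then has bandwidth $4$. Apart from its leading $6\times6$ corner and its last diagonal entry, it is $2$-periodic with zero diagonal.

Sort the coordinates by their *position* $x\in\{1,\dots,\ell\}$ modulo $\ell$. The $M\times M$ block between any two positions is zero or has one of the forms

$$\operatorname{diag}(z',z,\dots,z,z''),\qquad zL,\qquad zL^T .$$

Replace each nonzero block by its representing matrix, keeping the whole matrix symmetric.

The last chain coordinate is now a constant unit vector on $(ra)^k=s\kappa$ coordinates. Add a hub position with $s(\Lambda-4)$ coordinates, and join it to those $s\kappa$ coordinates by an all-ones block. As its diagonal block take $J-I-A_0$, where $A_0$ is the adjacency matrix of a regular graph of degree $s(\kappa-4)-1$. Such a graph exists because $s(\Lambda-4)$ is even and $5\le\kappa\le\Lambda$.

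The constant unit vector on the hub then has diagonal entry $s(\Lambda-\kappa)$ and coupling $s\rho$. We have thus obtained a symmetric ternary matrix $\widehat T$ with zero diagonal, which acts as $sT^\pm$ on an invariant subspace.

The all-ones blocks involving the hub vanish on the orthogonal complement of this subspace. The rest of $\widehat T$ has norm at most $n^{1/2+o(1)}$, since each position meets a bounded number of nonzero blocks.

### Removing the zeros

Join two distinct positions $x,y$ if the block $\widehat T_{xy}$ is nonzero. This graph has degree at most $9$. We partition the positions into groups of size at most $r-1$, with no edge inside a group and at most one edge between any two groups.

Start with singletons. The hub and the first and last six positions remain singletons throughout. These include all positions with a nonzero diagonal block. Build the other groups one at a time, always adding a singleton at distance at least $3$ from the current group in the quotient graph. Such a merger preserves both conditions.

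The quotient has degree at most $9r$, so the process stops only when $O(r^2)$ singletons remain. We end with at most $\ell/(r-1)+O(r^2)$ groups. We do this separately for $T^+$ and $T^-$.

Give each group the inputs $\mathbb R^r\otimes\mathbb R^{g^k}$, or $\mathbb R^r\otimes\mathbb R^{s(\Lambda-4)}$ for a hub. Since $rs\Lambda\le g^k$, the number of inputs used is at most

$$\left(\frac{2\ell r}{r-1}+O(r^3)\right)g^k .$$

Take the largest even $\ell$ for which this bound is at most $n$. Since $r^3g^k=o(n)$, we get $2\ell g^k=(1-o(1))n$, and hence $N=(1/4-o(1))n$.

Assign distinct balanced rows $\eta_x$ to the positions within each group. Whenever $\widehat T_{xy}\ne0$, place

$$\eta_x\eta_y^T\otimes\widehat T_{xy}$$

between the groups of $x$ and $y$. No pair of groups receives two blocks. Call the resulting symmetric matrix $S_0$, padded with zeros to order $n$.

The map sending a vector $u$ at position $x$ to $r^{-1/2}\eta_x\otimes u$ is an isometry. It carries $r\widehat T$ to $S_0$, and $S_0$ vanishes on the orthogonal complement of the two images. So $S_0$ acts as $\omega T^\pm$, with $\omega=rs$, on two invariant subspaces with disjoint supports. On their orthogonal complement its norm is at most $n^{1/2+o(1)}$.

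Call each copy of $\mathbb R^r$ a *fibre*, and regard every unused input as a fibre of size one. The block of $S_0$ between two fibres is either zero or entirely $\pm1$, and the block from a fibre to itself is zero. Fill each zero block with a constant sign, symmetrically, using $+1$ on the diagonal. The result is $S+I$ for a sign pattern $S$.

Vectors in our two subspaces sum to zero on every fibre. They are therefore orthogonal to $\mathbf 1$ and annihilated by the filling. This proves part 1.

For part 2, choose the off-diagonal filling signs independently and uniformly. Let $\Sigma$ be their symmetric matrix, indexed by fibres, with zeros in all other places. A closed walk $ijkl$ contributes to $\mathbb E\operatorname{tr}\Sigma^4$ only if $i=k$ or $j=l$, so $\mathbb E\operatorname{tr}\Sigma^4\le2n^3$. For some choice of signs, the filling therefore has norm at most

$$r\big(1+(2n^3)^{1/4}\big)=n^{3/4+o(1)}.$$

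Together with the bound on $S_0$, this proves part 2. $\Box$
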